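\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\chipw}{\chi_{\mathrm{pw}}}
\newcommand{\chitw}{\chi_{\mathrm{tw}}}

\title{Chromatic Number versus Width and Maximum Degree\\ in Triangle-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest chromatic number of a triangle-free graph of treewidth $k$ is $\lceil (k+3)/2\rceil$. A recent application of width-based automated theorem proving found a graph that attains this value for $k=4$ and has maximum degree only $4$. We ask what happens for large $k$ when the width and the maximum degree $\Delta$ of a triangle-free graph are bounded together. For pathwidth $k$ and $2\le\Delta\le \exp(k^{1/9})$, we show that the largest chromatic number is $\Theta(\min\{\Delta/\log\Delta,\sqrt{k/\log k}\})$. For treewidth $k$ and $\exp((\log k)^C)\le\Delta\le\exp(k^{1/9})$, where $C$ is an absolute constant, it is $\Theta(\sqrt k)$.

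With no restriction on the degree, we show that the largest fractional chromatic number of a triangle-free graph is $\Theta(\sqrt{k/\log k})$ for pathwidth $k$ and $\Theta(\sqrt k)$ for treewidth $k$. We also prove that every graph of treewidth $k$ satisfies $\chi=O(\chi_f\log k+\log\Delta)$, and that a triangle-free graph of treewidth $k$ and chromatic number $\Omega(k)$ has a vertex of degree $k^{\Omega(k)}$.
\end{abstract}

\section{Introduction}

The chromatic number of a triangle-free graph is well understood in terms of its maximum degree $\Delta$, and also in terms of its treewidth $k$. Johansson proved the bound $O(\Delta/\log\Delta)$ \cite{johansson,molloy}. Dvo\v{r}\'ak and Kawarabayashi proved the bound $\lceil(k+3)/2\rceil$ and showed that it is attained \cite{dk}.

In a recent work, de Oliveira Oliveira and Urmian \cite{source} bound both parameters at once. They fix a pathwidth or treewidth $k$ and a maximum degree $\Delta$, and search automatically for triangle-free graphs that need many colors. To test Reed's conjecture \cite{reed} on triangle-free graphs of width $k$, they only have to search degrees below $k$. One of the graphs they find has pathwidth $4$, maximum degree $4$ and chromatic number $4$, so it attains the bound of \cite{dk} with very small degree.

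This suggests an extremal question: how many colors can be forced when $k$ and $\Delta$ are both given? Let $\chipw(k,\Delta)$ be the largest chromatic number of a triangle-free graph of pathwidth at most $k$ and maximum degree at most $\Delta$. Define $\chitw(k,\Delta)$ in the same way for treewidth. Throughout, $k,\Delta\ge2$ are integers and all implicit constants are absolute.

\subsection{Our Results}

We determine both functions up to a constant factor over a wide range of degrees. The two width measures give different answers.

\begin{theorem}[Chromatic number]\label{thm:main}
For all $k$ and $\Delta$,
\[
\chipw(k,\Delta)=O\bigl(\sqrt{k/\log k}+\log^4\Delta\bigr)
\qquad\text{and}\qquad
\chitw(k,\Delta)=O\bigl(\sqrt{k}+\log^4\Delta\bigr).
\]
Moreover, there is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item If $\Delta\le\exp(k^{1/9})$, then $\chipw(k,\Delta)=\Theta\bigl(\min\{\Delta/\log\Delta,\ \sqrt{k/\log k}\}\bigr)$.
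\item If $\exp((\log k)^C)\le\Delta\le\exp(k^{1/9})$, then $\chitw(k,\Delta)=\Theta(\sqrt k)$.
\end{enumerate}
\end{theorem}

The proof goes through the fractional chromatic number $\chi_f$, for which no bound on the degree is needed.

\begin{theorem}[Fractional chromatic number]\label{thm:frac}
The supremum of $\chi_f$ over triangle-free graphs of pathwidth at most $k$ is $\Theta(\sqrt{k/\log k})$. Over triangle-free graphs of treewidth at most $k$, the supremum is $\Theta(\sqrt k)$ and is at most $\sqrt{8k}+4$.
\end{theorem}

For larger degrees we prove a rounding theorem that does not assume triangle-freeness. The degree enters it additively.

\begin{theorem}[Additive rounding]\label{thm:round}
Let $G$ be a graph of treewidth at most $k$ and maximum degree at most $\Delta$, and let $2\le t\le k$. Then
\[
\chi(G)=O\left(\frac{t\,\chi_f(G)\log k+\log\Delta}{\log t}\right).
\]
\end{theorem}

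Taking $t=2$ and $t=\max\{2,k^{1/4}\}$ and applying Theorem~\ref{thm:frac} gives the following.

\begin{corollary}\label{cor:large}
For all $k$ and $\Delta$,
\[
\chitw(k,\Delta)=O(\sqrt k\log k+\log\Delta)
\qquad\text{and}\qquad
\chitw(k,\Delta)=O\bigl(k^{3/4}+\log\Delta/\log k\bigr).
\]
In particular, triangle-free graphs of treewidth at most $k$ and chromatic number $\Omega(k)$ have maximum degree $k^{\Omega(k)}$.
\end{corollary}

The closest earlier work on the chromatic number is by Brada\v{c}, Fox, Steiner, Sudakov and Zhang \cite{bfssz}. They show that triangle-free $d$-degenerate graphs on $n\le 2^{cd}$ vertices are $O(d/\log(d/\log n))$-colorable, and apply this to minor-free graphs of bounded degree. For treewidth, one can also color the levels of a separator hierarchy one at a time, in the manner of \cite[Theorem~12]{dkv}. With Lemma~\ref{lem:small} below, this gives $O(\sqrt{k/\log k}\cdot\log(k\Delta))$ colors. That bound is $k^{1-o(1)}$ at $\Delta=\exp(\sqrt k)$, where Corollary~\ref{cor:large} gives $k^{1/2+o(1)}$.

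The fractional problem for graphs of bounded treewidth and bounded clique number was raised by Bradshaw \cite{bradshaw}, whose estimates are sharp when the clique number is close to the treewidth. Chen, MacGillivray, Naserasr and Nasserasr \cite{cmnn} treat treewidth $3$, and odd girth at least a large multiple of $\log k$. For triangle-free graphs, the best earlier bounds that we know are $\Omega(\sqrt{k/\log k})$, from Kim's graphs \cite{kim}, and $O(k/\log k)$, from Martinsson's theorem \cite{martinsson}. Theorem~\ref{thm:round} should be compared with Lov\'asz's multiplicative bound $\chi\le(1+\log n)\chi_f$ for $n$-vertex graphs \cite{lovasz}.

\section{Preliminaries}

\noindent\textbf{Basic notation.}
Graphs are finite and simple, and $\log$ is the natural logarithm. We write $[s]=\{1,\dots,s\}$ and $z_+=\max\{z,0\}$. When the vertices are linearly ordered, $N^-(v)$ is the set of neighbors of $v$ that precede $v$.

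\medskip\noindent\textbf{Fractional colorings.}
The number $\chi_f(G)$ is the least $x\ge1$ such that some random independent set contains each vertex with probability at least $1/x$. It is subadditive over partitions of the vertex set. If $Y$ is a random set of $n$ vertices and $\E|I\cap Y|\le m$ for every independent set $I$, then $\chi_f(G)\ge n/m$.

\medskip\noindent\textbf{Known results.}
We use the following theorems.
\begin{itemize}
\item Triangle-free graphs of maximum degree $\Delta$ have $\chi=O(\Delta/\log\Delta)$ \cite{johansson,molloy}.
\item Triangle-free $d$-degenerate graphs, $d\ge2$, have $\chi_f=O(d/\log d)$ \cite{martinsson}.
\item For every large $n$ there is a triangle-free $n$-vertex graph whose independence number, and hence maximum degree, is at most $9\sqrt{n\log n}$ \cite{kim}. We call it a \emph{Kim graph}.
\item A graph of treewidth at most $k$ and maximum degree at most $\Delta$ has a vertex partition into parts of size at most $9(k+1)\Delta$, indexed by the nodes of a tree, such that every edge lies within a part or joins parts at adjacent nodes \cite{wood}.
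\end{itemize}
Giving separate palettes to the even and odd levels of this last tree proves the next lemma.

\begin{lemma}[From degree to order]\label{lem:small}
If $G$ has treewidth at most $k$ and maximum degree at most $\Delta$, then $\chi(G)\le2\chi(H)$ for some induced subgraph $H$ with at most $9(k+1)\Delta$ vertices.
\end{lemma}

\noindent\textbf{Separator hierarchies.}
Suppose that an $n$-vertex graph has a tree decomposition with bags of size at most $j$, and turn every bag into a clique. Each induced subgraph of the resulting graph has a set of at most $j$ vertices whose removal leaves components of at most half its order. Removing such sets recursively partitions the vertices into parts of size at most $j$, indexed by a rooted tree with at most $\lfloor\log_2n\rfloor+1$ levels. The parts that meet any one bag lie on a single root-to-leaf path. We call this partition a \emph{separator hierarchy}.

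\section{Fractional Colorings from Marked Vertices}

Neighborhoods in a triangle-free graph are independent, so the neighborhood of a random vertex is a natural color class. Sampling neighborhoods is familiar from randomized online coloring \cite{vishwanathan}. Here we mark many vertices, and use the decomposition to limit the conflicts between their neighborhoods.

\begin{lemma}[Treewidth]\label{lem:twfrac}
Every triangle-free graph of treewidth at most $k$ has $\chi_f\le\sqrt{8k}+4$.
\end{lemma}
\begin{proof}
Root a tree decomposition of width at most $k$, and order the vertices by the depth of the highest bag containing them. Let $B(v)$ be the set of earlier vertices that share a bag with $v$. They all lie in the highest bag containing $v$. Hence $|B(v)|\le k$, $N^-(v)\subseteq B(v)$, and
\begin{equation}\label{eq:chordal}
u,w\in B(v)\text{ and }u<w\quad\Longrightarrow\quad u\in B(w).
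\end{equation}
Let $m=\lceil\sqrt{2k}\rceil+1$, so that $m(m-1)\ge2k$. We process the vertices in order and build a set $M$ of marked vertices and an independent set $I$ such that, for every $v$,
\[
\Pr[v\in M]=\frac1{2k},\qquad \Pr[v\in I]=\frac1{2m}.
\]

We mark $v$ if $B(v)\cap M=\emptyset$ and a fresh coin shows heads. The first event has probability at least $1/2$, so a coin of bias at most $1/k$ gives the required probability. By \eqref{eq:chordal}, no set $B(v)$ contains two marked vertices.

Call $v$ \emph{free} if $N^-(v)\cap I=\emptyset$ and $B(v)\cap M\subseteq N^-(v)$. We put $v$ in $I$ if it is free and a second fresh coin shows heads. To choose the bias of this coin, it suffices to show that $v$ is free with probability at least $1/(2m)$.

If $|N^-(v)|\le m-1$, then $B(v)\cap M$ and $N^-(v)\cap I$ are both empty with probability at least $\frac12-\frac{m-1}{2m}=\frac1{2m}$.

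Otherwise let $u_1<\dots<u_m$ be the first $m$ vertices of $N^-(v)$. Let $A_j$ be the event that $u_j\in M$ and $u_1,\dots,u_j\notin I$. These events are disjoint, and each implies that $v$ is free. Indeed, on $A_j$ we have $B(v)\cap M=\{u_j\}$. A vertex $w\in N^-(v)\cap I$ would come after $u_j$, so $u_j\in B(w)$ by \eqref{eq:chordal}. Since $w$ is free, it would be adjacent to $u_j$, and $u_jwv$ would be a triangle.

For $i\le j$, the event $u_i\in I$ is independent of the marking coin of $u_j$. Therefore
\[
\sum_{j=1}^m\Pr[A_j]\ \ge\ \sum_{j=1}^m\Bigl(\frac1{2k}-\frac jk\cdot\frac1{2m}\Bigr)=\frac{m-1}{4k}\ \ge\ \frac1{2m}.
\]
Thus $\chi_f\le2m\le\sqrt{8k}+4$.
\end{proof}

For pathwidth a better ordering is available. It is a variant of the ordering that Dujmovi\'c et al.\ \cite{grid} use to bound weak coloring numbers.

\begin{lemma}[Pathwidth]\label{lem:pwfrac}
Every triangle-free graph of pathwidth at most $k$ has $\chi_f=O(\sqrt{k/\log k})$.
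\end{lemma}
\begin{proof}
Represent the vertices by closed real intervals so that adjacent vertices intersect and every point lies in at most $k+1$ intervals. For $i=1,2,\dots$, remove from the remaining intervals a smallest subfamily $Q_i$ with the same union. Nothing remains after $k+1$ steps. Order the vertices by listing $Q_1$, then $Q_2$, and so on. Put
\[
W(v)=N^-(v)\cup\bigcup_{w\in N^-(v)}N^-(w).
\]

We claim that $|W(v)\cap Q_i|\le5$. We may assume that $v$ belongs to $Q_{\ge i}=Q_i\cup Q_{i+1}\cup\cdots$. Let $U$ be the union of $v$ and its neighbors in $Q_{\ge i}$. Then $U$ is an interval, it is the union of at most three members of $Q_{\ge i}$, and it meets every member of $W(v)\cap Q_i$. No member of $Q_i$ contains another, so they are ordered from left to right. If six of them met $U$, the middle four would be covered by $U$ and the outer two. Replacing these four by three intervals would contradict the choice of $Q_i$.

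Hence $|W(v)|\le K$, where $K=5(k+1)$. Mark each vertex independently with probability $1/K$. Put $v$ in $I$ if $W(v)$ contains exactly one marked vertex and this vertex is in $N^-(v)$. If $w<v$ were adjacent members of $I$, the marked vertex of $N^-(w)$ would be the marked vertex of $W(v)$, and would form a triangle with $w$ and $v$. So $I$ is independent, and $\Pr[v\in I]\ge|N^-(v)|/(eK)$.

The vertices with $|N^-(v)|\ge d$ therefore induce a graph with $\chi_f\le eK/d$. The other vertices induce a $d$-degenerate graph, which has $\chi_f=O(d/\log d)$. Take $d=\lceil\sqrt{k\log k}\rceil$.
\end{proof}

\section{Rounding Fractional Colorings}

As in \cite{lovasz,bfssz}, we obtain colorings by sampling independent sets repeatedly. Sampling until every vertex is covered loses a factor $\log n$. In this section we give two ways to avoid that loss. Neither uses triangle-freeness.

\subsection{Halving the Bags}

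\begin{lemma}[Halving]\label{lem:halving}
Let $G$ be an $n$-vertex graph with a tree decomposition whose bags have size at most $j$, and let $h=\lfloor\log_2n\rfloor+1$. One can remove at most $9\chi_f(G)+h^3$ independent sets so that at most $j/2$ vertices remain in each bag.
\end{lemma}
\begin{proof}
Take a separator hierarchy. From each part, remove a largest remaining independent set $h^2$ times. There are no edges between distinct parts on the same level, so the removed vertices form at most $h^3$ independent sets. The rest of each part has independence number at most $j/h^2$. A bag meets at most $h$ parts, so an independent set contains at most $j/h$ of its remaining vertices.

Let $x=\chi_f(G)$ and $r=\lceil8x\rceil$. Now remove $r$ independent samples of a random independent set that contains each vertex with probability at least $1/x$. Fix a bag, and let $(j/h)Z_i$ be the number of its vertices newly removed by the $i$th sample. Then $0\le Z_i\le1$ and $\sum_iZ_i\le h$.

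Let $A_i$ be the event that more than $j/2$ vertices of the bag remain after $i$ samples. Given any outcome of the first $i-1$ samples in $A_{i-1}$, we have $\E Z_i\ge h/(2x)$, and so $\E e^{-Z_i}\le1-\frac12\E Z_i\le e^{-h/(4x)}$. It follows that
\[
e^{-h}\Pr[A_r]\le\E\bigl[\mathbf 1_{A_r}e^{-Z_1-\dots-Z_r}\bigr]\le e^{-rh/(4x)}\le e^{-2h}.
\]
Thus $\Pr[A_r]\le e^{-h}<1/n$. There are at most $n$ distinct inclusion-maximal bags, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:small} we may assume that $n\le9(k+1)\Delta$. Apply Lemma~\ref{lem:halving} repeatedly, each time restricting the decomposition to the remaining vertices. After $i$ rounds the bags have size at most $(k+1)/2^i$, so there are $O(\log k)$ rounds. The terms $h^3$ sum to $O(\log^4k+\log^4\Delta)$. The terms $9\chi_f$ sum to $O(\sqrt k)$ by Lemma~\ref{lem:twfrac}, and to $O(\sqrt{k/\log k})$ by Lemma~\ref{lem:pwfrac} if the decomposition is a path decomposition. This proves the two general bounds. For $\Delta\le\exp(k^{1/9})$ we have $\log^4\Delta=O(\sqrt{k/\log k})$. Together with Johansson's theorem, this gives the upper bounds in items 1 and 2.
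\end{proof}

\subsection{Opening Colors on Demand}

In the second method, a vertex that is still uncovered samples an independent set conditioned on containing it. The analysis takes a union bound over small greedily chosen sets, as in the method of Kleitman and Winston \cite{kw}.

\begin{lemma}[Conditioned sampling]\label{lem:leaders}
Let $G$ be an $n$-vertex graph, $x=\chi_f(G)$ and $t\ge2$. Let $T$ be a rooted forest on $V(G)$ with at most $D$ vertices on each root-to-leaf path, such that every edge of $G$ joins a vertex to one of its ancestors. Then
\[
\chi(G)\le tx+\frac{tx\log(D+1)+\log n}{\log t}.
\]
\end{lemma}
\begin{proof}
Let $I$ be a random independent set that contains each vertex with probability at least $1/x$. Independently for each $u$, sample $I_u$ from the distribution of $I$ conditioned on $u\in I$. Going down from the roots, call $v$ a \emph{leader} if $v\notin I_u$ for every leader $u$ that is a proper ancestor of $v$. The $i$th leader on a path from a root gets color $i$. Every other vertex $v$ takes the color of a leader $u$ above it with $v\in I_u$. Adjacent vertices of the same color would lie in the same set $I_u$, so the coloring is proper. It remains to bound the number of leaders on a path.

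Fix a root-to-leaf path. For a subset $S$ of the path and a vertex $u$ on it, let $S_u$ be the part of $S$ strictly below $u$. Say that $S$ \emph{threatens} $u$ if $\Pr[I\cap S_u=\emptyset\mid u\in I]\le1/t$.

Given an outcome, start with $S=\emptyset$, scan the leaders of the path from the bottom, and add to $S$ each leader that the current $S$ does not threaten. For $u\in S$, the events $\{u\in I,\ I\cap S_u=\emptyset\}$ are pairwise disjoint and have probability greater than $1/(tx)$. Hence $|S|\le s$, where $s=\lfloor tx\rfloor$. The set $S$ threatens every other leader on the path. Also, $I_u\cap S_u=\emptyset$ for every leader $u$ on the path, because $S$ consists of leaders.

So if the path has at least $s+m$ leaders, then some set $S$ of size at most $s$ threatens at least $m$ leaders, and each leader $u$ that it threatens satisfies $I_u\cap S_u=\emptyset$. For fixed $S$ this has probability at most $t^{-m}$. To see this, reveal the sets $I_u$ from the top, and note that whether $u$ is a threatened leader is known before $I_u$ is revealed.

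There are at most $n$ paths and $(D+1)^s$ choices of $S$ on each. Let $m$ be the least integer with $n(D+1)^st^{-m}<1$. Then some outcome has at most $s+m-1$ leaders on every path, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If $\log\Delta\ge k^2$, use $\chi(G)\le k+1$. Otherwise apply Lemma~\ref{lem:small}, take a separator hierarchy of the resulting subgraph, and replace each part by a path. This gives a forest as in Lemma~\ref{lem:leaders} with $D=O(k^3)$ and $\log n=O(\log k+\log\Delta)$.
\end{proof}

\section{The Lower Bound for Treewidth}

In this section we prove the following theorem.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for every large $k$, some triangle-free graph of treewidth at most $k$ with at most $\exp((\log k)^C)$ vertices has $\chi_f=\Omega(\sqrt k)$.
\end{theorem}

We start from a Kim graph, which falls short by a power of $\log k$. We then repeat a step that replaces the slack by its seventh root, until the slack is constant. The step unfolds a process that adds vertices into a tree of possible runs, as is done for online coloring in \cite{dk,bfssz}. It also uses blow-ups of triangle-free graphs, which play a role in recent lower bounds for Ramsey numbers \cite{hhkp}.

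\subsection{Schemes}

For integers $z\ge0$, let $\varphi(z)=2^z-1-z$. This function is nondecreasing and satisfies $\varphi(z)\ge\binom z2$.

\begin{definition}[Scheme]
Let $q\le x$ be powers of two and let $n=x^2/q$. A \emph{$(q,x)$-scheme} consists of a triangle-free graph $F$, a nonempty list $\mathcal Y$ of $n$-element vertex sets called \emph{blocks}, a family of vertex sets of a common size $\tau\ge1$ called \emph{certificates}, a weight $\pi(S)\ge0$ for each certificate $S$, and a random independent set $R$. Write $\|I\|=\E_Y|I\cap Y|$, where $Y$ is a uniformly random block. We require the following.
\begin{enumerate}
\item[(S1)] $F$ has a tree decomposition with bags of size at most $2n$ such that every block lies in a bag. Every block induces a graph of maximum degree at most $x$.
\item[(S2)] Every independent set $I$ satisfies $\E_Y(|I\cap Y|-qx)_+\le x/q^6$.
\item[(S3)] The certificates have total weight at most $e^{q\tau}x/q^6$, and every independent set $I$ satisfies $\|I\|\le x/q^6+\sum_{S\subseteq I}\pi(S)$.
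\item[(S4)] For every vertex $v$, block $Y$, certificate $S$ and real $z\ge1$,
\[
\frac{1-q^{-1/4}}x\le\Pr[v\in R]\le\frac1x,\qquad
\E z^{|R\cap Y|}\le e^{(z-1)n/x},\qquad
\E\varphi(|R\cap S|)\le\frac{\tau}{8x}.
\]
\end{enumerate}
The \emph{size} of the scheme is $\max\{|V(F)|,|\mathcal Y|,x\}$.
\end{definition}

By (S2), every independent set satisfies $\|I\|\le2qx$. Hence $F$ has treewidth less than $2x^2/q$ and
\begin{equation}\label{eq:goal}
\chi_f(F)\ge x/(2q^2).
\end{equation}
Our aim is therefore to make $q$ constant. Conditions (S3) and (S4) drive the induction. Intuitively, (S3) says that every sizable independent set contains a certificate. Condition (S4) says that $R$ rarely hits a certificate twice, so that many independent copies of $R$ are very unlikely to miss it.

\begin{lemma}[Initial scheme]\label{lem:base}
Let $q\le x$ be powers of two with $x\ge q^6$ and $q\ge\log^3(x^2/q)$. If $x$ is large enough, there is a $(q,x)$-scheme of size $x^2/q$.
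\end{lemma}
\begin{proof}
Take a Kim graph on $n=x^2/q$ vertices, with its vertex set as the only block. Its independence number and maximum degree are at most $9x\sqrt{(\log n)/q}\le xq^{-1/4}$. This gives (S1) and (S2). The certificates are the singletons, each of weight $1$, and (S3) holds because $n\le e^q$. To obtain $R$, sample each vertex independently with probability $1/x$ and keep the sampled vertices that have no sampled neighbor. Then (S4) follows from the degree bound and $\varphi(0)=\varphi(1)=0$.
\end{proof}

\subsection{Amplification}

\begin{lemma}[Amplification]\label{lem:amp}
There is a power of two $p_0$ with the following property. Let $p\ge p_0$ be a power of two, $q=p^7$ and $x\ge q^{20}$. If there is a $(q,x)$-scheme of size $M\le e^{\sqrt x}$, then there is a $(p,q^4x)$-scheme of size at most $M^{q^{10}}$.
\end{lemma}
\begin{proof}
We take $p_0$ large enough for the numerical inequalities below. Let $F,n,\tau,\pi,R$ belong to the given scheme, and put
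\[
x'=q^4x,\quad n'=\frac{x'^2}p,\quad \tau'=q\tau,\quad D=\frac{n'}n=\frac{q^9}p,\quad s=q^8,\quad a=\frac{n'}{x'}=\frac{x'}p,\quad \varepsilon=\frac x{q^6}.
\]
Note that $\varepsilon\ge1$ and $D\varepsilon=x'/p^8$.

\medskip\noindent\textbf{Step 1: the blow-up.}
Let $H$ be the triangle-free graph on $V(F)\times[s]$ in which $(u,i)$ and $(v,j)$ are adjacent whenever $uv\in E(F)$. We call the vertices $(v,i)$ the \emph{twins} of $v$. The blocks of $H$ are the sets $Y\times\{i\}$, and $\|\cdot\|$ is defined on $H$ by averaging over them. A certificate of $H$ is obtained from a certificate $S$ of $F$ by choosing $q$ twins of each vertex of $S$. It has size $\tau'$ and receives the weight $\pi(S)$. The total weight is at most $\varepsilon e^{q\tau}s^{q\tau}=\varepsilon(es)^{\tau'}$.

Let $I$ be independent in $H$. Its projection to $F$ is independent. So the vertices of $F$ with fewer than $q$ twins in $I$ contribute at most $(q/s)\cdot2qx=2\varepsilon$ to $\|I\|$. Applying (S3) to the vertices with at least $q$ twins in $I$ gives
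\begin{equation}\label{eq:cert}
\|I\|\le3\varepsilon+\sum_{S\subseteq I}\pi(S),
\end{equation}
where the sum is over certificates of $H$.

Let $R^*$ be the random independent set of $H$ obtained by sampling $R$ and keeping each twin of each of its vertices independently with probability $q^{-4}$. For every vertex $v$, block $Y$ and certificate $S$ of $H$, and every $z\ge1$,
\begin{equation}\label{eq:thin}
\frac{1-q^{-1/4}}{x'}\le\Pr[v\in R^*]\le\frac1{x'},\qquad
\E z^{|R^*\cap Y|}\le e^{(z-1)n/x'},\qquad
\E\varphi(|R^*\cap S|)\le\frac{\tau'}{8x'}.
\end{equation}
The first statement is immediate, and the second is (S4) applied with $1+(z-1)q^{-4}$ in place of $z$. For the third, let $Z$ be the number of vertices of $R$ in the projection of $S$, and let $\eta=q^{-3}$. Given $Z$, the variable $|R^*\cap S|$ is binomial with parameters $qZ$ and $q^{-4}$. So the conditional mean of $\varphi(|R^*\cap S|)$ is at most
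\[
e^{\eta Z}-1-\eta Z\le4\eta^2(e^{Z/2}-1)\le4\eta^2(2^Z-1).
\]
By (S4), $\E(2^Z-1)\le2\tau/x$. The mean is thus at most $8\eta^2\tau/x=8\eta\tau'/x'\le\tau'/(8x')$.

\medskip\noindent\textbf{Step 2: random attachments.}
Let $P$ be a graph with at most $n'$ vertices and maximum degree at most $7a$. We attach a fresh copy of $H$ to $P$ as follows. Each $u\in P$ receives an independent copy $R_u$ of $R^*$. We join $u$ to those vertices of $R_u$ that lie in no $R_w$ with $w$ a neighbor of $u$ in $P$. Each vertex of $P$ then has an independent neighborhood in $H$, and each vertex of $H$ has an independent neighborhood in $P$.

Let $J$ be an independent set of $P$ of size $px'/2$, and let $S$ be a certificate of $H$. We claim that
\begin{equation}\label{eq:miss}
\Pr[\text{no edge joins $J$ to $S$}]\le2e^{-p\tau'/16}.
\end{equation}
For $w\in P$ let $Z_w=|R_w\cap S|$, and let $d_w$ be the number of neighbors of $w$ in $J$. Put $T=\sum_wd_wZ_w$. We have $d_w\le7a$ and $\sum_wd_w\le7a|J|$. Also, $\E(2^{Z_w}-1)\le2\tau'/x'$ by \eqref{eq:thin}. Independence and convexity give
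\[
\E\,2^{T/(7a)}\le\prod_w\Bigl(1+\frac{d_w}{7a}\,\E(2^{Z_w}-1)\Bigr)\le e^{2|J|\tau'/x'}=e^{p\tau'}.
\]
Hence $\Pr[T\ge|J|\tau'/2]\le e^{p\tau'}2^{-p^2\tau'/28}\le e^{-p\tau'}$.

Since $J$ is independent, $T$ depends only on the sets $R_w$ with $w\notin J$. Fix these sets so that $T<|J|\tau'/2$. For $u\in J$, let $S_u$ consist of the vertices of $S$ that lie in no $R_w$ with $w$ adjacent to $u$. Then $\sum_{u\in J}|S_u|\ge|J|\tau'-T\ge|J|\tau'/2$. The events $R_u\cap S_u\neq\emptyset$, for $u\in J$, are independent, and each produces an edge from $J$ to $S$. By Bonferroni's inequality and \eqref{eq:thin},
\[
\Pr[R_u\cap S_u\ne\emptyset]\ge\E|R_u\cap S_u|-\E\binom{Z_u}2\ge\frac{|S_u|}{2x'}-\frac{\tau'}{8x'}.
\]
These probabilities sum to at least $|J|\tau'/(8x')=p\tau'/16$. This proves \eqref{eq:miss}.

Let $W_J$ be the minimum of $n$ and the total weight of the certificates that have no edge to $J$. Since $s=p^{56}$, we obtain $\E W_J\le2e^{-p\tau'/16}\varepsilon(es)^{\tau'}\le\varepsilon$.

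\medskip\noindent\textbf{Step 3: a good list of attachments.}
We claim that $P$ has a list of $N=n'^3$ attachments with the following properties.
\begin{enumerate}
\item[(a)] For every independent set $J$ of $P$ of size $px'/2$, the average of $W_J$ over the list is at most $2\varepsilon$.
\item[(b)] In every attachment, each vertex of $H$ has at most $3a$ neighbors in $P$, and each vertex of $P$ has at most $3a/D$ neighbors in each block of $H$.
\end{enumerate}
Choose the attachments independently. By Hoeffding's inequality, (a) fails with probability at most $2^{n'}\exp(-2N\varepsilon^2/n^2)<1/2$. By \eqref{eq:thin}, each count in (b) is a variable $Z$ with $\E2^Z\le e^m$, where $m=a$ or $m=n/x'=a/D$, respectively. It exceeds $3m$ with probability at most $e^m2^{-3m}\le e^{-m}$, and $m\ge x/q^5\ge x^{3/4}$. There are at most $x^{O(1)}e^{\sqrt x}$ such counts. So (b) also fails with probability less than $1/2$, and the claim follows.

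\medskip\noindent\textbf{Step 4: the new graph.}
We build a graph $F'$ along a rooted tree of depth $D$. Each node has a set of vertices called its \emph{pool}, and the pool of the root is empty. At a node of depth less than $D$, let $P$ be the graph induced by its pool, and attach $N$ fresh copies of $H$ to $P$ using a list from Step 3. We also call $P$ the pool of these copies. For each copy and each block $Y$ of that copy, create a child with pool $P\cup Y$. The blocks of $F'$ are the pools of the leaves, and they have $Dn=n'$ vertices.

A pool is a union of at most $D$ blocks, taken from distinct copies of $H$. By (S1) and (b), a vertex of the pool has at most $x$ neighbors in its own block, at most $3a$ in all earlier blocks together, and at most $3a/D$ in each later block. Its degree in the pool is thus at most $x+6a\le7a$, so Step 3 applies at every node.

The graph $F'$ is triangle-free. Indeed, a triangle would lie in the union of the deepest copy it meets and the pool of that copy. This is impossible because $H$ is triangle-free and the neighborhoods created in Step 2 are independent.

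Since $Ns\le x^8$, each node has at most $M^9$ children and adds at most $M^9$ vertices. The size of the new scheme is therefore at most $M^{10D}\le M^{q^{10}}$.

\medskip\noindent\textbf{Step 5: the four conditions.}
A uniformly random block of $F'$ is obtained by walking from the root to a leaf, choosing a uniformly random child at each step. Let $\emptyset=P_0\subset P_1\subset\dots\subset P_D$ be the pools on this walk.

\emph{Condition (S1).} For each copy of $H$, blow up the tree decomposition of $F$ and add the pool of the copy to every bag. Link this decomposition to a bag of the parent copy that contains the pool, and link the copies at the root to a common empty bag. This is a tree decomposition of $F'$ with bags of size at most $2sn+n'\le2n'$. Each block of $F'$ lies in a bag and has maximum degree at most $7a\le x'$.

\emph{Condition (S2).} Let $I$ be independent in $F'$, and let $g_i=|I\cap(P_i\setminus P_{i-1})|$. Each layer $V(F)\times\{j\}$ of a copy of $H$ is isomorphic to $F$, so (S2) for $F$ gives $\E(g_i-qx)_+\le\varepsilon$.

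Let $A_i$ be the event that $|I\cap P_{i-1}|\ge px'/2$. Fix a node at depth $i-1$ where $A_i$ holds, and choose $J\subseteq I\cap P_{i-1}$ of size $px'/2$. No certificate contained in $I$ has an edge to $J$. So by \eqref{eq:cert}, each copy $H$ attached at this node satisfies $\|I\cap V(H)\|\le3\varepsilon+W_J$. By (a), $\E[g_i\mathbf 1_{A_i}]\le5\varepsilon$.

By considering the first step, if any, at which $|I\cap P_i|$ reaches $px'/2$, we see that
\[
|I\cap P_D|\le\frac{px'}2+qx+\sum_{i=1}^D(g_i-qx)_++\sum_{i=1}^Dg_i\mathbf 1_{A_i}.
\]
Since $qx\le px'/2$, this gives $\E(|I\cap P_D|-px')_+\le6D\varepsilon\le x'/p^6$.

\emph{Condition (S3).} The certificates of $F'$ are those of the copies of $H$. Multiply the weight of each by the probability that the walk chooses a block of its copy. These probabilities sum to $D$ over all copies. The total weight is thus at most $D\varepsilon(es)^{\tau'}\le e^{p\tau'}x'/p^6$. Summing \eqref{eq:cert} with the same coefficients gives the required inequality, because $3D\varepsilon\le x'/p^6$.

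\emph{Condition (S4).} Sample $R^*$ independently in every copy of $H$. Let $R'$ consist of the sampled vertices that have no sampled neighbor in the pool of their copy. This set is independent. By (b) and \eqref{eq:thin},
\[
\frac1{x'}\ge\Pr[v\in R']\ge\frac{1-q^{-1/4}}{x'}\Bigl(1-\frac{3a}{x'}\Bigr)\ge\frac{1-p^{-1/4}}{x'}.
\]
A block of $F'$ consists of $D$ blocks from distinct copies, and a certificate lies in one copy. So the other two inequalities follow from \eqref{eq:thin}, independence, and monotonicity.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m$ be least such that $q_0=p_0^{7^m}$ is at least $\log^3k$. For large $k$ we have $q_0\le\log^{21}k$. Put $q_j=q_0^{1/7^j}$, so that $q_m=p_0$. Let $x$ be the largest power of two with $2x^2/p_0\le k$, and let
\[
x_0=x\Big/\prod_{j<m}q_j^4\ \ge\ x/q_0^5\ =\ k^{1/2-o(1)}.
\]
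Lemma~\ref{lem:base} gives a $(q_0,x_0)$-scheme of size at most $k$. Apply Lemma~\ref{lem:amp} $m$ times. Since $\prod_jq_j^{10}\le q_0^{12}$, every scheme obtained has size at most $k^{q_0^{12}}\le\exp(\log^{253}k)$. This is less than $e^{\sqrt{x_0}}$, and $x_0\ge q_0^{20}$, so the hypotheses of the lemma hold at each application. We end with a $(p_0,x)$-scheme. Its graph has treewidth less than $2x^2/p_0\le k$, and $\chi_f\ge x/(2p_0^2)=\Omega(\sqrt k)$ by \eqref{eq:goal}.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:main} and~\ref{thm:frac}]
The upper bounds in Theorem~\ref{thm:frac} are Lemmas~\ref{lem:twfrac} and~\ref{lem:pwfrac}. Theorem~\ref{thm:lower} gives the lower bounds for treewidth in both theorems, because the maximum degree is less than the number of vertices.

A Kim graph on $n\le k$ vertices has pathwidth less than $k$ and $\chi\ge\chi_f\ge\frac19\sqrt{n/\log n}$. For Theorem~\ref{thm:frac}, take $n=k$. For Theorem~\ref{thm:main}, take $n=\min\{k,\lfloor c\Delta^2/\log\Delta\rfloor\}$, where the absolute constant $c>0$ is small enough that $9\sqrt{n\log n}\le\Delta$. If $k$ or $n$ is too small for these constructions, the claimed lower bound is a constant and a single edge suffices.
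\end{proof}

\section{Conclusion}

The graph of width $4$ and degree $4$ found in \cite{source} attains the bound of Dvo\v{r}\'ak and Kawarabayashi, but at large width $k$ this requires degree $k^{\Omega(k)}$. By Theorem~\ref{thm:main}, a width-based search for a triangle-free graph with chromatic number $r$ and degree polynomial in $r$ cannot succeed before pathwidth $\Omega(r^2\log r)$ or treewidth $\Omega(r^2)$. These statements are asymptotic, and we do not obtain new cases of Reed's conjecture.

Some ranges of degree remain open. For $\Delta$ between $\sqrt{k\log k}$ and $\exp((\log k)^C)$, we determine $\chitw(k,\Delta)$ only up to a factor $O(\sqrt{\log k})$. For $\Delta$ between $\exp(k^{1/9})$ and $\exp(\sqrt k)$, our bounds determine both functions up to polylogarithmic factors in $k$. Beyond $\exp(\sqrt k)$, we have not proved a lower bound that matches Corollary~\ref{cor:large}.

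\begin{thebibliography}{99}

\bibitem{bfssz} D.~Brada\v{c}, J.~Fox, R.~Steiner, B.~Sudakov, and S.~Zhang. Coloring small locally sparse degenerate graphs and related problems. arXiv:2601.15245, 2026.

\bibitem{bradshaw} P.~Bradshaw. Fractional colorings of partial $t$-trees with no large clique. arXiv:2302.09028, 2023.

\bibitem{cmnn} M.~Chen, G.~MacGillivray, R.~Naserasr, and S.~Nasserasr. Homomorphism bounds and the fractional chromatic number of partial $t$-trees. arXiv:2612.50640, 2027.

\bibitem{source} M.~de Oliveira Oliveira and S.~Urmian. State canonization and early pruning in width-based automated theorem proving. arXiv:2605.11025, 2026.

\bibitem{dkv} A.~A. Diwan, S.~Kenkre, and S.~Vishwanathan. Circumference, chromatic number and online coloring. arXiv:0809.1710, 2008.

\bibitem{grid} V.~Dujmovi\'c, R.~Hickingbotham, J.~Hodor, G.~Joret, H.~La, P.~Micek, P.~Morin, C.~Rambaud, and D.~R. Wood. The grid-minor theorem revisited. In \emph{Proceedings of SODA}, 2024.

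\bibitem{dk} Z.~Dvo\v{r}\'ak and K.~Kawarabayashi. Triangle-free graphs of tree-width $t$ are $\lceil(t+3)/2\rceil$-colorable. \emph{European Journal of Combinatorics}, 66:95--100, 2017.

\bibitem{hhkp} Z.~Hefty, P.~Horn, D.~King, and F.~Pfender. Improving $R(3,k)$ in just two bites. Preprint, 2025.

\bibitem{johansson} A.~Johansson. Asymptotic choice number for triangle free graphs. DIMACS technical report, 1996.

\bibitem{kim} J.~H. Kim. The Ramsey number $R(3,t)$ has order of magnitude $t^2/\log t$. \emph{Random Structures \& Algorithms}, 7:173--207, 1995.

\bibitem{kw} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41:167--172, 1982.

\bibitem{lovasz} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics}, 13:383--390, 1975.

\bibitem{martinsson} A.~Martinsson. Triangle-free $d$-degenerate graphs have small fractional chromatic number. arXiv:2501.18238, 2025.

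\bibitem{molloy} M.~Molloy. The list chromatic number of graphs with small clique number. \emph{Journal of Combinatorial Theory, Series B}, 134:264--284, 2019.

\bibitem{reed} B.~Reed. $\omega$, $\Delta$, and $\chi$. \emph{Journal of Graph Theory}, 27:177--212, 1998.

\bibitem{vishwanathan} S.~Vishwanathan. Randomized online graph coloring. \emph{Journal of Algorithms}, 13:657--669, 1992.

\bibitem{wood} D.~R. Wood. On tree-partition-width. \emph{European Journal of Combinatorics}, 30:1245--1253, 2009.

\end{thebibliography}
\end{document}
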